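# Federated Learning with Optimal Client Timetables

Claude

*Autonomous unpublished manuscript*

## Abstract

Under regularized participation, each of $M$ clients takes part once per meta epoch, in a cohort of size $C$, and makes one pass over its $N$ data points. Malinovsky, Horváth, Burlachenko and Richtárik showed that random cohorts give mean squared error $\tilde O\big(1/(MT^2)+C^2/(M^2T^2)\big)$ after $T$ meta epochs. We ask how much is gained by designing the cohorts and their order in advance, without looking at the data. For strongly convex losses with Lipschitz Hessians and constant step sizes, the optimal error is

$$\tilde\Theta\left(\frac1{M^2N^2T^2}+\frac1{M^2T^4}+\frac{C}{M^3T^3}\right)$$

for every cohort size $C\le M/2$, whenever $\log^2M\lesssim T\le\max\{M/C,\,C/2\}$. Thus polylogarithmically many visits per client turn the sampling rate $1/M$ into $1/M^2$, and logarithmically many are necessary. The last term disappears once the horizon accommodates a resolvable block design. The update rule is unchanged. At one ratio of server to client step size, client drift cancels the bias caused by sampling without replacement. A suitable order then gives all clients almost exactly the same influence on the final model.

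## 1 Introduction

In federated learning, a server trains a model on data held by many clients. We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\frac1N\sum_{j=1}^N f_m^j(x),\tag{1}$$

where $f_m^j$ is the loss on data point $j$ of client $m$. Only $C$ clients can be contacted in one communication round.

Malinovsky et al. (2023) group the rounds into *meta epochs* of length $R=M/C$ and let every client participate exactly once in each. Their method, RR-CLI, combines this rule with FedAvg (McMahan et al., 2017). With a tuned step size, their main theorem gives

$$\mathbb E\|x_T-x_\star\|^2=\tilde O\left(\frac1{MT^2}+\frac{C^2}{M^2T^2}\right).\tag{2}$$

The first term comes from shuffling the clients, and the second from their drift during local training.

Independent sampling has a statistical error of order $1/(MT)$. The leading term of (2) therefore gains a factor of $T$, the number of visits per client, and nothing in $M$. Yet in cross-device training $M$ is far larger than $T$.

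Regularity leaves two things open: which clients share a cohort, and when each cohort is served. We call such a choice a *timetable*, and ask:

> How accurate can RR-CLI be if its timetable is designed in advance, with no knowledge of the losses?

A timetable of this kind needs no client state, and the server sees only cohort averages.

## 2 Contributions

- **Drift and shuffling can cancel.** We compute the first-order bias of RR-CLI for every timetable. The two client-level effects have opposite signs and cancel when the server roughly sums the cohort's updates instead of averaging them. Ordinary client reshuffling then has error $\tilde O\big(1/(MNT)^2+1/(MT^3)\big)$.
- **A timetable with error of order $1/M^2$.** We construct one for all $M$ and $C$. It needs $O(\kappa\log^2(MT))$ meta epochs, where $\kappa$ is the condition number. The guarantee does not depend on the dimension.
- **Matching lower bounds.** Each of the three terms in the abstract is necessary, for all data-independent timetables and all stable constant step sizes. The term $C/(M^3T^3)$ persists up to $T=C/2$. For affine designs it disappears a polylogarithmic factor later.

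## 3 Related Work

### 3.1 Local Methods

On heterogeneous data, local steps can make FedAvg worse than minibatch SGD (Woodworth et al., 2020). For quadratics they amount to changing the objective (Charles & Konečný, 2021), which we use in our lower bound. Mangold et al. (2025) expand the resulting bias and reduce it by extrapolating between two runs. Here the drift removes another bias within a single run.

### 3.2 Client Sampling/Selection Methods

Wang & Ji (2022) and Cho et al. (2023) analyze regularized and cyclic participation, and Crawshaw & Liu (2024) add control variates. These works bound the error for given participation patterns. We optimize over the pattern.

### 3.3 Random Reshuffling

For $C=N=1$, RR-CLI is SGD with random reshuffling. Its rate is $1/(MT^2)$ in general (Rajput et al., 2020; Mishchenko et al., 2020), and Gürbüzbalaban et al. (2021) identified its first-order bias. The following improvements are known, up to logarithms.

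| Method | Setting | Rate |
|---|---|---|
| Reshuffling (Li, 2026), tight by Safran & Shamir (2020) | Lipschitz Hessian, $C=N=1$ | $\frac1{M^2T^2}+\frac1{MT^3}$ |
| FlipFlop (Rajput et al., 2022) | quadratics, $C=N=1$ | $\frac1{M^2T^2}+\frac1{MT^5}$ |
| Anchored flip-flop extragradient (Chae et al., 2024) | Lipschitz Hessians, $C=1$, two gradients per visit | $\frac1{MT^4}$ |
| GraB (Lu et al., 2022; Cha et al., 2023) | order computed from gradients, $C=N=1$ | $\frac1{M^2T^2}$ |
| **Theorem 6.3** | Lipschitz Hessians, $C=N=1$ | $\frac1{M^2T^2}$ |
| **Theorem 6.3** | Lipschitz Hessians, $C=1$, two gradients per visit | $\frac1{M^2T^4}$ |

Each earlier data-independent bound contains a term of order $1/M$.

We take the reversal of alternate epochs from Rajput et al. (2022). Shaw & Whalley (2025) connect it to Strang splitting and, with momentum, obtain mean squared error of fourth order in the step size. Chae et al. (2024) match second-order Taylor terms by tuning the ratio of two step sizes. This is the closest precedent for our cancellation, and corresponds to $C=1$. The exponent $4$ in our lower bound echoes the order barrier for positive splittings (Sheng, 1989). Our concern is the joint dependence on $M$, $N$, $C$ and $T$.

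### 3.4 Fair Sequences and Designs

Our ordering lemma adapts the one-bit sigma-delta filters of Güntürk (2003), which Güntürk (2005) applied to fair turn-taking between two players. We need a version for many players whose turns form mirrored permutations. The cohort lower bound uses the trace argument behind the bound of Welch (1974).

## 4 Notation and Assumptions

Throughout, $R=M/C\ge2$ is an integer and $x_\star$ solves (1).

**Assumption 4.1.** Each $f_m^j$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 4.2.** With $g_m^j=\nabla f_m^j(x_\star)$ and $H_m^j=\nabla^2f_m^j(x_\star)$, for all $x$,

$$\|g_m^j\|\le G,\qquad \|\nabla f_m^j(x)-g_m^j-H_m^j(x-x_\star)\|\le Q\|x-x_\star\|^2.$$

Bound (2) uses Assumption 4.1. The second inequality in Assumption 4.2 is an additional requirement. It holds when the Hessians are $2Q$-Lipschitz, as in regularized logistic regression. We do not assume that clients are similar.

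Let $g_m,H_m$ be the averages over $j$, and let $H$ be the average of the $H_m$. For client step size $\gamma$ and server step size $\eta$, put

$$h=\eta R,\qquad \tau=\gamma N,\qquad \chi=\frac{C-1}{M-1},\qquad \rho=\frac{M-C}{C(M-1)}.$$

The symbol $\lesssim$ hides constants depending only on $\mu,L,Q,G$ and $\|x_0-x_\star\|$. A tilde also hides powers of $\log(MT)$.

**Definition 4.3 (Timetable).** A timetable specifies, for each meta epoch, an ordered partition of $M$ *seats* into $R$ cohorts of size $C$. It may be random, but it is independent of the losses and of all other randomness.

**Definition 4.4 (Imbalance).** For a family of $K$ partitions into cohorts, write $i\sim_k j$ if seats $i,j$ share a cohort in partition $k$. The imbalance of the family is

$$\lambda=\max_{i\ne j}\big|\#\{k:i\sim_kj\}-K\chi\big|.$$

A family with $\lambda=0$ is a *resolvable design*. Let $P=P(M,C)$ be the least size of one.

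The family of all partitions is a design, so $P$ is finite. If $C=1$, then $P=1$. If $M$ is a power of a prime power $C$, the parallel classes of affine lines give $P\le2R$. If $M$ is a power of a prime power $R$, affine hyperplanes give $P\le2C$.

## 5 Description of Algorithm

We use RR-CLI with global step size $\theta=\eta R$, as in the main theorem of Malinovsky et al. (2023). The global step then has no effect, and the server stores only the current model.

> **Algorithm 1: RR-CLI with a timetable**
>
> 1. Draw a uniform permutation $\sigma$ and give seat $i$ to client $\sigma(i)$. Set $x^0=x_0$.
> 2. For $k=0,\dots,RT-1$, let $S_k$ be the cohort prescribed by the timetable.
>    - Each $m\in S_k$ draws a fresh uniform order $\pi_0,\dots,\pi_{N-1}$ of its data.
>    - From $u_0=x^k$, it computes $u_{j+1}=u_j-\gamma\nabla f_m^{\pi_j}(u_j)$ and returns $U_m(x^k)=(u_0-u_N)/\tau$.
>    - The server sets $x^{k+1}=x^k-\frac\eta C\sum_{m\in S_k}U_m(x^k)$.
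> 3. Output $x_T=x^{RT}$.

Client reshuffling is the timetable with an independent uniform ordered partition in each meta epoch. Our choice of parameters has three parts.

**Balanced step sizes.** We set

$$\gamma=\frac{\eta\rho}{\max\{N-1,1\}}.\tag{3}$$

For large $N$ and $R$, this means $\eta\approx C\gamma N$, whereas averaging the local models means $\eta=\gamma N$. For $N=1$ the algorithm does not depend on $\gamma$.

**Mirrored blocks.** Fix a family of $K$ partitions. A *block* consists of four meta epochs that use the same partition, with the second reversing the first and the fourth reversing the third. Within a block, two clients from different cohorts precede each other equally often. A small imbalance spreads the remaining pairs evenly.

**Fair ordering.** A *cycle* makes four passes over the family, with one block per partition in each pass. It lasts $16K$ meta epochs. An update made $r$ rounds before the end is discounted by approximately $(I-\eta H)^r$. Appendix D orders the cohorts and the blocks so that all seats, and all partitions, receive nearly equal total discounted weight. One ordering works for every $H$ at once. We call the result the *fair timetable* of the family.

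## 6 Convergence Guarantees

The bias is governed by two vectors and one scalar:

$$b_1=\frac1M\sum_mH_mg_m,\qquad b_2=\frac1{MN}\sum_{m,j}(H_m^j-H_m)(g_m^j-g_m),\qquad \delta=\gamma(N-1)-\eta\rho.$$

Our first result holds for every timetable.

**Theorem 6.1.** Let Assumptions 4.1 and 4.2 hold, and let $h,\tau\le1/(4L)$. Then

$$\Big\|\mathbb E x_T-x_\star-\tfrac12H^{-1}(\delta b_1-\gamma b_2)\Big\|\lesssim e^{-\mu hT/4}+\frac{h^2}M+h\tau+\tau^2.$$

The two signs in $\delta$ have a simple explanation. Local training pulls the model toward the current client. Earlier rounds of the meta epoch used only other clients, and so pushed the model away from it. For $N\ge2$, rule (3) makes these effects equal.

In the next two theorems, Assumptions 4.1 and 4.2 hold, $\gamma$ is given by (3), and

$$p=\lceil8\log(MT)\rceil,\qquad h=\frac{2p}{\mu T},\qquad K_\star=\Big\lfloor\frac{T}{2^{17}\kappa p^2}\Big\rfloor.$$

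Balancing the step sizes already improves on (2), and removes its dependence on $C$.

**Theorem 6.2.** If $h\le1/(4L)$, client reshuffling satisfies

$$\mathbb E\|x_T-x_\star\|^2=\tilde O\left(\frac1{M^2N^2T^2}+\frac1{MT^3}\right).$$

The fair timetable removes the remaining term of order $1/M$. This is our main upper bound.

**Theorem 6.3.** The fair timetable of a family of $K\le K_\star$ partitions with imbalance $\lambda$ satisfies

$$\mathbb E\|x_T-x_\star\|^2\lesssim\frac{h^2}{M^2}\left(\frac1{N^2}+h^2+\frac{\lambda^2}{K^2}\right).\tag{4}$$

Consequently, whenever $K_\star\ge1$, there is a timetable with

$$\mathbb E\|x_T-x_\star\|^2=\tilde O\left(\frac1{M^2N^2T^2}+\frac1{M^2T^4}+\frac C{M^3T^3}\right).\tag{5}$$

The last term can be dropped if $K_\star\ge P$. The first can be dropped if $N\ge2$ and clients use full local gradients, that is, $f_m^j=f_m$.

For the converse, call positive step sizes *stable* if $\gamma\le1/L$ and $\eta\le\max\{1/L,\gamma N\}$. This includes our choices and the choice behind (2). Let $\mathcal F$ be the class of problems with $(\mu,L,Q,G)=(\frac12,2,1,\frac18)$ and $\|x_0-x_\star\|\le\frac14$.

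**Theorem 6.4.** There is an absolute constant $c>0$ with the following property. Let $M$ be even. For every timetable and all stable step sizes, some one-dimensional problem in $\mathcal F$ has

$$\mathbb E|x_T-x_\star|^2\ge c\left(\frac1{M^2N^2T^2}+\frac1{M^2T^4}+\frac{C\,\mathbf 1\{T\le C/2\}}{M^3T^3}+\frac{\mathbf 1\{T\le\frac1{12}\log_2M\}}M\right).$$

The hard problems assign losses to clients at random, so omitting $\sigma$ from Algorithm 1 would not help.

When $T\le R$, the third term of (5) is at most the second. The two theorems therefore give the following.

**Corollary 6.5.** Let $M$ be even, and minimize the worst-case error on $\mathcal F$ over timetables and stable step sizes. Up to logarithmic factors, the minimum is

$$\begin{cases}\dfrac1{M^2N^2T^2}+\dfrac1{M^2T^4}+\dfrac C{M^3T^3}&\text{if }K_\star\ge1\text{ and }T\le\max\{R,C/2\},\\[3mm] \dfrac1{M^2N^2T^2}+\dfrac1{M^2T^4}&\text{if }K_\star\ge P.\end{cases}$$

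For every cohort size, the first case covers all horizons from a constant times $\log^2M$ up to $\sqrt{M/2}$. For the affine families of Section 4, the second case begins within a polylogarithmic factor of the end of the first.

The results also separate local training from minibatch SGD on heterogeneous clients. Minibatch SGD is the case $N=1$, and has error $\Omega(1/(MT)^2)$ under every timetable. With just two full-gradient local steps, (5) is smaller by a factor of $\min\{T^2,RT\}$, up to logarithms.

## 7 Conclusion and Future Work

A timetable chosen without any data changes the dependence of RR-CLI on the number of clients from $1/M$ to $1/M^2$. In the ranges of Corollary 6.5, its rate is optimal in $M$, $N$, $C$ and $T$ up to logarithms.

The optimality concerns Algorithm 1 with constant step sizes. Methods that keep an anchor point or control variates can converge linearly. This includes RR-CLI with a free global step size, which tends to gradient descent as $\gamma,\eta\to0$. Our timetable also requires clients to be available in their assigned rounds. Its constants are large, and we have not tested it numerically.

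The sharp dependence on $\kappa$ remains open. So does the rate for $\max\{R,C\}\ll T\ll P$ when no small design exists.

# Appendix

## A Notation

We translate so that $x_\star=0$. For a random vector $X$, let $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, and write $X=O(a)$ for $\|X\|_2\lesssim a$.

| Symbol | Meaning |
|---|---|
| $n$ | the number of rounds, $RT$ |
| $D_m$ | $H_m-H$ |
| $\bar g_k,\bar H_k,\bar D_k,\dots$ | averages over the cohort $S_k$ |
| $A$ | $(I-\eta H)^R$ |
| $\varepsilon$ | $h^2/M+h\tau+\tau^2$ |
| $m'\prec_t m$ | in meta epoch $t$, client $m'$ is served in an earlier round than $m$ |

In Appendices B–D, $h,\tau\le1/(4L)$. We often use

$$\sum_mg_m=0,\qquad \sum_mD_m=0,\qquad \frac\eta C=\frac hM,\qquad \sum_{t\ge0}\|A\|^t\lesssim\frac1h.$$

Under (3),

$$\tau\le\frac{2h}M,\qquad \varepsilon\lesssim\frac{h^2}M,\qquad |\delta|+\gamma\lesssim\frac h{MN}.\tag{6}$$

## B Variance Bounds

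**Lemma B.1.** Let $\sigma$ be a uniform permutation of $[q]$.

(a) Suppose the maps $\phi_{ij}:[q]^2\to\mathbb R^d$ have norm at most $B$ and sum to zero in each argument. Then $\|\sum_{i,j}\phi_{ij}(\sigma(i),\sigma(j))\|_2\le5qB$.

(b) Suppose $\sum_me_m=0$, $\|e_m\|\le1$, and the matrices $\Gamma_i$ have norm at most $B$. Then $\|\sum_i\Gamma_ie_{\sigma(i)}\|_4\le\sqrt{5q}\,B$.

*Proof.* (a) The diagonal terms contribute at most $qB$. Expand the second moment of the rest over pairs $(i,j),(k,l)$ with $i\ne j$ and $k\ne l$.

Suppose a term involves $r$ distinct indices, one of which occurs only once. Average over the image of that index, given the others. By the zero-sum condition, the result is $-1/(q-r+1)$ times a sum of $r-1$ inner products, in which that image is replaced by one of the other images.

- There are $2q(q-1)$ terms with two distinct indices, each at most $B^2$.
- There are $4q(q-1)(q-2)$ terms with three. One averaging bounds each by $2B^2/(q-2)$.
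- There are $q(q-1)(q-2)(q-3)$ terms with four. After averaging over $\sigma(i)$, one of $k,l$ still occurs only once. A second averaging gives the bound $6B^2/((q-2)(q-3))$.

The second moment is therefore at most $16q^2B^2$.

(b) Apply (a) to $\phi_{ij}(m,m')=\langle\Gamma_ie_m,\Gamma_je_{m'}\rangle$. ∎

Next we describe one round. The *drift* of client $m$ under the local order $\pi$ is

$$d_m=\frac\gamma N\sum_{i<j}H_m^{\pi_j}g_m^{\pi_i}.$$

**Lemma B.2.**

(a) For fixed local orders, the map $x^k\mapsto x^{k+1}$ is $e^{-\eta\mu/4}$-Lipschitz.

(b) With $r=\|x\|+\tau G$,

$$\|U_m(x)-g_m\|\le Lr,\qquad \|U_m(x)-g_m-H_mx+d_m\|\le Qr^2+\tau L^2r.$$

(c) We have $\|d_m\|\le\tau LG$ and $d_m-\mathbb Ed_m=O(\gamma\sqrt N)$. Moreover,

$$\frac1M\sum_m\mathbb Ed_m=\frac\gamma2\big((N-1)b_1-b_2\big).$$

*Proof.* (a) For two local runs, let $z_j$ be the difference of their iterates and $\Delta_j$ the difference of their gradients. Strong convexity and cocoercivity give $2\langle\Delta_j,z_j\rangle\ge\mu\|z_j\|^2+\|\Delta_j\|^2/L$. Since $z_0=z_j+\gamma\sum_{i<j}\Delta_i$,

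$$2\sum_j\langle\Delta_j,z_0\rangle=2\sum_j\langle\Delta_j,z_j\rangle+\gamma\Big\|\sum_j\Delta_j\Big\|^2-\gamma\sum_j\|\Delta_j\|^2\ge\mu\sum_j\|z_j\|^2+\frac3{4L}\sum_j\|\Delta_j\|^2.$$

Also $\|z_j\|\ge(1-\gamma L)^j\|z_0\|\ge\frac34\|z_0\|$. The mean $\bar\Delta$ of the $\Delta_j$ therefore satisfies

$$2\langle\bar\Delta,z_0\rangle\ge\frac\mu2\|z_0\|^2+\frac3{4L}\|\bar\Delta\|^2.$$

Hence $\|z_0-\eta\bar\Delta\|^2\le(1-\eta\mu/2)\|z_0\|^2$. Averaging over the cohort preserves the Lipschitz constant.

(b) Each local step is nonexpansive and moves $0$ by at most $\gamma G$, so $\|u_j\|\le r$. This gives the first bound. It also gives

$$\Big\|u_j-x+\gamma\sum_{i<j}g_m^{\pi_i}\Big\|\le\tau Lr.$$

Apply Assumption 4.2 at $u_j$, substitute this estimate, and average over $j$.

(c) The first bound is immediate. The mean follows from

$$\mathbb Ed_m=\frac\gamma{2N}\Big(N^2H_mg_m-\sum_jH_m^jg_m^j\Big).$$

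For the fluctuation, center $H_m^j$ at $H_m$ and $g_m^j$ at $g_m$. The sum defining $d_m$ splits into a constant, two linear forms with coefficients $O(N)$, and a bilinear form with bounded coefficients. By Lemma B.1, the last three are $O(N^{3/2})$. ∎

## C Proofs in the Case of Arbitrary and Reshuffled Timetables

The next lemma reduces the error to a linear and a bilinear form in the client data. Its first step uses the star sequence of Mishchenko et al. (2020) and Malinovsky et al. (2023).

**Lemma C.1.** Start Algorithm 1 at $x_0=0$, with any timetable. Let $d_{m,t}$ be the drift of client $m$ in meta epoch $t$, and define

$$v^k=-\eta\sum_{l<k}(I-\eta H)^{k-1-l}\bar g_l,\qquad \omega_t=\frac hM\sum_md_{m,t}+\frac{h^2}{M^2}\sum_{m'\prec_tm}D_mg_{m'}.$$

Then $\omega_t=O(\varepsilon)$, and

$$x_T=v^n+\sum_{t<T}A^{T-1-t}\omega_t+O(\varepsilon).\tag{7}$$

*Proof.* Condition on the timetable. Say that a vector *has coefficients of order $B$* if it equals $\sum_i\Gamma_ig_{\sigma(i)}$ for deterministic matrices with $\|\Gamma_i\|\lesssim B$.

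*Step 1: linearization.* Let $y^k=-\eta\sum_{l<k}\bar g_l$. Completed meta epochs contribute zero, so $y^k$ has coefficients of order $h/M$. Lemma B.1(b) gives $\|y^k\|_4\lesssim h/\sqrt M$. Applying the round map to both $x^k$ and $y^k$, Lemma B.2 gives

$$\|x^{k+1}-y^{k+1}\|\le e^{-\eta\mu/4}\|x^k-y^k\|+\eta L(\|y^k\|+\tau G).$$

Thus $\|x^k\|_4\lesssim h/\sqrt M+\tau$. By Lemma B.2(b),

$$x^{k+1}=(I-\eta\bar H_k)x^k-\eta\bar g_k+\eta\bar d_k+O(\eta\varepsilon).$$

For $e^k=x^k-v^k$, this becomes

$$e^{k+1}=(I-\eta\bar H_k)e^k+\eta(\bar d_k-\bar D_kv^k)+O(\eta\varepsilon).\tag{8}$$

*Step 2: the forcing within a meta epoch.* We have

$$v^k-y^k=-\eta H\sum_{l<k}(I-\eta H)^{k-1-l}y^l,$$

so $v^k$ also has coefficients of order $h/M$. For $tR\le k\le(t+1)R$, put

$$\Phi_k=\eta\sum_{l=tR}^{k-1}(\bar d_l-\bar D_lv^l).$$

The drift part is $O(h\tau)$. Each seat occurs at most once in these rounds. The other part is therefore a bilinear form in $D_{\sigma(i)}$ and $g_{\sigma(j)}$ whose terms have size $O(h^2/M^2)$. By Lemma B.1(a), $\Phi_k=O(\varepsilon)$.

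By definition, $\omega_t=\eta\sum_k(\bar d_k-\bar D_ky^k)$, where $k$ ranges over meta epoch $t$. In that meta epoch,

$$v^k-y^k=v^{tR}-\eta H\sum_{l=tR}^{k-1}v^l.$$

The first term contributes nothing to $\Phi_{(t+1)R}-\omega_t$, because $\sum_k\bar D_k=0$. The second has coefficients of order $h^2/M$. Lemma B.1(a) gives $\Phi_{(t+1)R}=\omega_t+O(h^3/M)$. In particular, $\omega_t=O(\varepsilon)$.

*Step 3: unrolling.* By (8) and Step 2,

$$e^{k+1}-\Phi_{k+1}=(I-\eta\bar H_k)(e^k-\Phi_k)+O(\eta\varepsilon).$$

Let $A_t$ be the ordered product of the matrices $I-\eta\bar H_k$ in meta epoch $t$. Then

$$e^{(t+1)R}=A_te^{tR}+\omega_t+O(h\varepsilon).$$

Since $\|A_t\|\le e^{-\mu h}$, it follows that $e^{tR}=O(\varepsilon/h)$. For every realization, both $A_t$ and $A$ are within $e^{hL}-1-hL\lesssim h^2$ of $I-hH$. We may therefore replace $A_t$ by $A$ at a further cost of $O(h\varepsilon)$. Unrolling proves (7). ∎

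By Lemma B.2(a), a general starting point changes $x_T$ by at most $e^{-\mu hT/4}\|x_0\|$.

**Proof of Theorem 6.1.** Each cohort is a uniform subset of clients, so $\mathbb Ev^n=0$. For $m\ne m'$, the event $m'\prec_tm$ has probability $(1-\chi)/2$. Also,

$$\sum_{m\ne m'}D_mg_{m'}=-Mb_1,\qquad \frac hM(1-\chi)=\eta\rho.$$

Together with Lemma B.2(c), these give

$$\mathbb E\omega_t=\frac h2(\delta b_1-\gamma b_2).\tag{9}$$

Finally, $h\sum_{t<T}A^t=H^{-1}+O(h+e^{-\mu hT})$ and $h(|\delta|+\gamma)\lesssim\varepsilon$. Take expectations in (7). ∎

**Proof of Theorem 6.2.** Write $v^n=\sum_tA^{T-1-t}\nu_t$, where

$$\nu_t=-\eta\sum_{r<R}\big((I-\eta H)^{R-1-r}-I\big)\bar g_{tR+r}.$$

This vector has coefficients of order $h^2/M$, so $\nu_t=O(h^2/\sqrt M)$. Under reshuffling, the vectors $\nu_t+\omega_t-\mathbb E\omega_t$ are independent and centered. By (6), each is $O(h^2/\sqrt M)$. Their total contribution to (7) is thus $O(h^{3/2}/\sqrt M)$. By (6) and (9), the means contribute $O(h/(MN))$. Substitute the value of $h$. ∎

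## D Proof in the Case of the Fair Timetable

Consider $q$ objects. A *pass* is a time interval of length $\Delta\le1/4$, divided into $q$ equal slots, one for each object. A *session* consists of four consecutive passes. It is *mirrored* if the second pass reverses the first and the fourth reverses the third.

**Lemma D.1.** Let $p\ge1$ be an integer. For $s=0,\dots,J-1$, fix the position of a session inside $[s,s+1]$. Let $W_i(a)$ be the sum of $e^{-au}$ over the midpoints $u$ of all slots of object $i$. There are mirrored orders such that, for all objects $i,j$ and all $a>0$,

$$|W_i(a)-W_j(a)|\le a^2J\big((600ap)^p+e^{-aJ}\big).$$

*Proof. Step 1: a session can favor any subset.* Two mirrored passes with center $u_0$ are specified by a bijection from the objects to the offsets $\{(r+\frac12)/q:0\le r<q\}$. An object with offset $v$ is served at $u_0\pm v\Delta$. By Taylor's formula,

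$$e^{-a(u_0-v\Delta)}+e^{-a(u_0+v\Delta)}=2e^{-au_0}+a^2\int(v\Delta-|u-u_0|)_+\,e^{-au}\,du.$$

Suppose object $i$ has offsets $v_i,v_i'$ in session $s$. Up to a term common to all objects, this session contributes $a^2\Delta^2\int e^{-au}\,d\nu_{s,i}(u)$ to $W_i(a)$. Here $\nu_{s,i}$ is a nonnegative measure on $[s,s+1]$, independent of $a$, with mass

$$|\nu_{s,i}|=v_i^2+v_i'^2\le2.$$

Let $\mathcal A$ be any set of $\varphi q$ objects. Give its members the offsets $v_i<\varphi$, with $v_i'=\varphi-v_i$. Give the others the remaining offsets, with $v_i'=1+\varphi-v_i$. The masses are then at most $\varphi^2$ on $\mathcal A$. Outside $\mathcal A$ they are at least $(1+\varphi)^2/2\ge\varphi^2+\frac12$.

*Step 2: extrapolation weights.* Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange polynomials for the nodes $n_l=1+200l^2$. For $l\ge1$, put $\epsilon_l=\max_{[0,1]}|\ell_l|$. With products over $1\le k\le p-1$, $k\ne l$,

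$$\epsilon_l\le\frac1{200l^2}\prod_k\Big(1+\frac1{200k^2}\Big)\prod_k\frac{k^2}{|k^2-l^2|}\le\frac{2.02}{200l^2}.$$

Here we used that the last product equals

$$\frac{2((p-1)!)^2}{(p-1-l)!\,(p-1+l)!}\le2.$$

Thus $\sum_{l\ge1}\epsilon_l\le\frac1{36}$. Since $\sum_l\ell_l=1$, we also have $|\ell_0-1|\le\frac1{36}$ on $[0,1]$.

The interpolation remainder formula gives, for $u\in[s,s+1]$,

$$\Big|e^{-au}-\sum_l\ell_l(u-s)e^{-a(s+n_l)}\Big|\le\frac{a^p(200p^2)^p}{p!}\le(600ap)^p.\tag{10}$$

*Step 3: choosing the orders.* Set $c_{s,l}=0$ for $s<0$. For $s=0,1,\dots$, define

$$z_s(i)=\sum_lc_{s-n_l,\,l}(i).$$

Order session $s$ as in Step 1, with $\mathcal A=\{i:z_s(i)>\min z_s+\frac52\}$. Then put

$$c_{s,l}(i)=z_s(i)\ell_l(0)+\int\ell_l(u-s)\,d\nu_{s,i}(u).$$

Write $\operatorname{osc}$ for the maximum minus the minimum over objects. We show by induction that $\operatorname{osc}z_s\le5$, starting from $z_0=0$.

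Suppose the bound holds up to time $s$, and compare the values $z_s(i)+|\nu_{s,i}|$. Two objects on the same side of $\mathcal A$ differ by at most $\frac52+2$. An object in $\mathcal A$ exceeds one outside by at most $5-\frac12$, and the reverse difference is at most $2$. These values therefore have oscillation at most $\frac92$.

For any two objects, $|z_s(i)-z_s(j)|+|\nu_{s,i}|+|\nu_{s,j}|\le9$. By Step 2,

$$\operatorname{osc}c_{s,0}\le\frac92+\frac9{36},\qquad \operatorname{osc}c_{s,l}\le9\epsilon_l\quad(l\ge1).\tag{11}$$

The same bounds hold at earlier times, and they sum to at most $5$. Hence $\operatorname{osc}z_{s+1}\le5$.

*Step 4: telescoping.* Let $z_s,\nu_s,c_{s,l}$ now denote differences between two fixed objects. By (10),

$$\Big|z_se^{-as}+\int e^{-au}\,d\nu_s-\sum_lc_{s,l}e^{-a(s+n_l)}\Big|\le9(600ap)^p.$$

Sum over $s<J$. The terms with $s+n_l<J$ cancel the terms $z_se^{-as}$. By (11), the remaining terms $c_{s,l}e^{-a(s+n_l)}$ total at most $5Je^{-aJ}$ in absolute value. Multiplying by $a^2\Delta^2\le a^2/16$ proves the lemma. ∎

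**Construction of the fair timetable.** Let $J=\lfloor T/(16K)\rfloor$. The last $T'=16KJ\ge T/2$ meta epochs form $J$ cycles. Any earlier meta epochs are arbitrary. Measure time backward from the end of training, in units of one cycle, and use Lemma D.1 at two levels.

1. Take the $K$ partitions as objects, the blocks as slots, and the cycles as sessions. This assigns a partition to each block.
2. Fix a partition and one of the four passes of a cycle. This selects one block in each cycle. Take these blocks as sessions, the cohorts as objects, and the rounds as slots. These $4K$ applications order the cohorts in every block.

**Proof of Theorem 6.3.** By Lemma B.2(a) and Step 1 of Lemma C.1, the iterate at the start of the cycles is $O(1)$. Replacing it by $0$ changes the output by $O(e^{-\mu hT'/4})$. This is $O(h^2/M)$, since $\mu hT'\ge p$. We may therefore apply (7) to the last $T'$ meta epochs.

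For an eigenvalue $\beta$ of $I-\eta H$, put $a=-16KR\log\beta$. Then $16Kh\mu\le a\le32KhL$. Our parameters give $aJ\ge p$ and $600ap\le1/e$. In every application of Lemma D.1, the weights thus differ by at most $Je^{-p}$.

*The linear term.* It equals $-\frac hM\sum_iF_ig_{\sigma(i)}$, where $F_i$ is the sum of $(I-\eta H)^{n-1-k}$ over the rounds $k$ of seat $i$. On the eigenspace of $\beta$, the matrix $F_i$ is $\beta^{-1/2}$ times a sum of $4K$ weights from the second level. Hence $\|F_i-F_j\|\le Te^{-p}$. Since $\sum_mg_m=0$, the linear term has norm at most $hGTe^{-p}\lesssim h^2/M$.

*The sum over one block.* Define

$$\xi_k=\frac{h^2}{M^2}\sum_{i\ne j}\big(\mathbf 1\{i\sim_kj\}-\chi\big)D_{\sigma(i)}g_{\sigma(j)}.$$

Lemma B.1(a) gives $\xi_k=O(h^2/M)$ and $\sum_k\xi_k=O(\lambda h^2/M)$.

Consider a block with partition $k$. If $m$ and $m'$ lie in different cohorts, then $m'\prec_tm$ in exactly two of its meta epochs. The computation leading to (9) gives

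$$\sum_{t\in\text{block}}\omega_t=2h(\delta b_1-\gamma b_2)+\frac hM\sum_{t\in\text{block}}\sum_m(d_{m,t}-\mathbb Ed_{m,t})-2\xi_k.\tag{12}$$

*The sum over blocks.* For each block let $B=(I-\eta H)^r$, where $r$ is the number of rounds after its midpoint. Its four factors $A^{T-1-t}$ differ from $B$ by $O(h)\|B\|$, and $\sum_{\text{blocks}}\|B\|\lesssim1/h$. Replacing these factors by $B$ in (7) therefore costs $O(\varepsilon)$. We now sum the three terms of (12) with weights $B$.

The first contributes $O(h/(MN))$ by (6).

The second consists of independent centered vectors. By Lemma B.2(c), its contribution has order

$$\frac hM\sqrt{\frac Mh}\,\gamma\sqrt N=\sqrt{\gamma\cdot\frac{h\tau}M}\le\gamma+\varepsilon.$$

Both of these terms vanish if $N\ge2$ and $f_m^j=f_m$.

For the third, let $W_k$ be the sum of $B$ over the blocks with partition $k$, and let $\bar W$ be the average of the $W_k$. Then $\|\bar W\|\lesssim1/(Kh)$. The first level of the construction gives $\|W_k-\bar W\|\le Je^{-p}$. Therefore

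$$\sum_kW_k\xi_k=\bar W\sum_k\xi_k+O\Big(\frac{h^2}M\Big)=O\Big(\frac{\lambda h}{KM}+\frac{h^2}M\Big).$$

This proves (4).

*The choice of family.* Draw $K=K_\star$ independent uniform partitions. The number of meetings of each pair is binomial with parameters $K$ and $\chi\le1/R$. By Bernstein's inequality and a union bound, with probability at least $1/2$,

$$\lambda\lesssim\log M+\sqrt{(K/R)\log M}.$$

Fix such a family. Then $\lambda^2/K^2=\tilde O(1/T^2+1/(RT))$, which gives (5). If $P\le K_\star$, use a design of size $P$ instead, so that $\lambda=0$. ∎

## E Proof of the Lower Bound

Fix a timetable and stable step sizes. Let $\mathcal E$ be the supremum of $\|x_T-x_\star\|_2$ over one-dimensional problems in $\mathcal F$. All constants in this section are absolute. We may assume that $\mathcal E$ is below a small constant, since otherwise Theorem 6.4 is immediate.

Give half of the clients the sign $s_m=1$ and the others $s_m=-1$. Given the timetable, the seats carry a uniformly random balanced sign vector. For fixed reals $a_i$ and any set $\mathcal A$ of $M/2$ seats,

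$$\mathbb E\Big|\sum_ia_is_i\Big|\gtrsim\frac1{\sqrt M}\Big(\sum_{i\in\mathcal A}a_i-\sum_{i\notin\mathcal A}a_i\Big).\tag{13}$$

To see this, match each $i\in\mathcal A$ with a distinct $i'\notin\mathcal A$. Condition on which pairs have opposite signs, and on the signs of the other pairs. The orientations of the opposite pairs are independent and symmetric. The Khintchine and Cauchy–Schwarz inequalities give a conditional lower bound of order $M^{-1/2}\sum|a_i-a_{i'}|$, summed over the opposite pairs. Each pair is opposite with probability at least $1/2$, which proves (13).

### E.1 The second and fourth terms

Let $f_m^j=f_m$, where

$$f_m'(x)=x-x^2+s_m/8\qquad(|x|\le\tfrac14),$$

and continue $f_m''$ as a constant on each side. With $x_0=\frac14$, this problem is in $\mathcal F$ and has $x_\star=0$. Put

$$a_0=1-(1-\gamma)^N,\qquad \alpha=\frac{\eta a_0}\tau,\qquad \hat h=\alpha R.$$

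Stability gives $0<\alpha\le1$. A local step is $u_{j+1}=(1-\gamma)u_j+\gamma(u_j^2-s_m/8)$, so

$$x^{k+1}=(1-\alpha)x^k+\alpha(q_k-\bar s_k/8).\tag{14}$$

Here $q_k$ is the cohort average of $\sum_{j<N}p_ju_j^2$, with probability weights $p_j=\gamma(1-\gamma)^{N-1-j}/a_0$. Both recursions are convex combinations that keep the iterates in $[-\frac14,\frac14]$.

**Claim.** $q_k\gtrsim(x^k)^2$.

*Proof.* This is clear for $N=1$. Otherwise let $N'=\min\{N,\lfloor1/\gamma\rfloor\}\ge2$. For one client, consider the last $N'$ of the points $u_0,\dots,u_{N-1}$, and call the first of them $\tilde u$. Their weights are at least $\gamma/(4a_0)\ge1/(8N')$.

Successive increments have ratio in $[1-\frac32\gamma,1]$. Along these points they therefore have one sign, and their sizes lie between $\Delta/16$ and $\Delta=\gamma|f_m'(\tilde u)|$. The points thus have empirical variance $\gtrsim(N'\Delta)^2$, and all lie within $N'\Delta$ of $\tilde u$. It follows that

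$$\sum_jp_ju_j^2\gtrsim\tilde u^2+(N'\Delta)^2.$$

If $N'=N$, then $\tilde u=x^k$. If $N'<N$, then $\gamma N'\ge\frac12$ and $|f_m'(\tilde u)|+2|\tilde u|\ge\frac18$, so the right side is $\gtrsim1$. ∎

Let $w_k=\alpha(1-\alpha)^{n-1-k}$. Taking expectations in (14) gives

$$\tfrac14(1-\alpha)^n+\sum_{k<n}w_k\,\mathbb Eq_k=\mathbb Ex^n\le\mathcal E.\tag{15}$$

Since $(1-\alpha)^n\ge1-\hat hT$, we obtain $\hat hT\ge\frac12$.

Put $l=\lfloor R/2\rfloor\ge R/3$ and $z=(1-\alpha)^l$. By (14), $x^{k+l}-zx^k=Y-X$, where $Y\ge0$ and $X$ is a linear form in the signs. The coefficients of $X$ are nonnegative, sum to $(1-z)/8$, and involve at most $M/2$ seats. Since $\mathbb EX=0$,

$$\mathbb E|X|\le\mathbb E|Y-X|+\mathbb EY\le2\,\mathbb E|Y-X|.\tag{16}$$

With (13), this gives

$$\frac{(1-z)^2}M\lesssim\mathbb E(x^{k+l})^2+z^2\,\mathbb E(x^k)^2.$$

Multiply by $w_{k+l}$ and sum over $0\le k<n-l$. We have $z^2w_{k+l}\le w_k$, and (15) gives $\sum_{k=l}^{n-1}w_k\ge1-\sqrt{4\mathcal E}\ge\frac12$. The claim and (15) now yield

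$$\mathcal E\gtrsim\frac{\min\{1,\hat h\}^2}M\gtrsim\frac1{MT^2}.\tag{17}$$

This proves the second term.

For the fourth term, first suppose $z\le\frac14$. Apply (16) to $x^n=Y-X$, where $X=\frac18\sum_kw_k\bar s_k$. The last $l$ rounds have weight at least $\frac34$, and all other rounds together have weight at most $\frac14$. Hence (13) gives $\mathcal E\gtrsim M^{-1/2}$.

If instead $z>\frac14$, then (15) gives $4\mathcal E\ge4^{-3T}$. This is at least $M^{-1/2}$ when $T\le\frac1{12}\log_2M$.

### E.2 Reduction to small step sizes

If $\hat h>\frac1{16}$, then (17) gives $\mathcal E^2\gtrsim1/M^2$, which dominates the first and third terms. From now on we may assume

$$\frac1{2T}\le\hat h\le\frac1{16},\qquad \frac{\hat h^2}M\lesssim\mathcal E.\tag{18}$$

Consider the quadratic problem with $f_m^j=f_m$ and

$$f_m'(x)=2x+\tfrac18\quad(s_m=1),\qquad f_m'(x)=x-\tfrac18\quad(s_m=-1).\tag{19}$$

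Its minimizer is $0$. A round of Algorithm 1 is exactly one minibatch step of size $\alpha$ on the surrogate gradients $\varrho(x+\frac1{16})$ and $x-\frac18$, where

$$\varrho=\frac{1-(1-2\gamma)^N}{1-(1-\gamma)^N}\in[1,2].$$

The surrogate has minimizer $\hat x=(2-\varrho)/(16(1+\varrho))\in[0,\frac1{32}]$. Its gradients there are $(\frac18-\hat x)s_m$, and its centered Hessians are $\frac12(\varrho-1)s_m$.

Start at $x_0=\hat x$. Apply Lemma C.1 to the surrogate, with one local step of nominal size $\hat h/M$. We obtain

$$x_T=\hat x+v^n+\Omega+O(\mathcal E),\qquad \Omega=\frac{(\varrho-1)(\frac18-\hat x)}2\,\frac{\hat h^2}{M^2}\sum_tc_t\sum_{m'\prec_tm}s_ms_{m'},\tag{20}$$

where $c_t=(1-\alpha(1+\varrho)/2)^{R(T-1-t)}$. Since $\mathbb Ev^n=0$ and $|\mathbb E\Omega|\lesssim\hat h/M$,

$$2-\varrho\lesssim\mathcal E+\hat h/M\lesssim\sqrt{\mathcal E}.$$

For $N\ge2$, put $r=1-\gamma\ge\frac12$. Using $1-2\gamma\le r^2$,

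$$\varrho\le2\,\frac{\sum_{j<N}r^{2j}}{\sum_{j<N}r^j}=2\,\frac{1+r^N}{1+r},\qquad\text{so}\qquad 2-\varrho\ge\tfrac23\big(1-e^{-\tau/2}\big).$$

For $N=1$, we may set $\gamma=\hat h/M$ without changing the algorithm. As $\mathcal E$ is small, in both cases

$$\varrho\ge\tfrac32,\qquad \tau\le\tfrac18,\qquad \tau\lesssim\mathcal E+\hat h/M.$$

Consequently $\hat h\le h\le2\hat h\le\frac18$, and $\varepsilon\lesssim\mathcal E$ by (18).

### E.3 The first term

We can now apply (7) and (9) with the original step sizes to any one-dimensional problem in $\mathcal F$ started at $x_\star$. By (18), $h\sum_{t<T}A^t\gtrsim1$. Hence

$$|\delta b_1-\gamma b_2|\lesssim\mathcal E.$$

Problem (19) has $b_1=\frac1{16}$ and $b_2=0$, so $|\delta|\lesssim\mathcal E$.

If $N\ge2$, also take identical clients with

$$(f_m^j)'(x)=(1+e_j/2)x+e_j/8,$$

where $\lfloor N/2\rfloor$ of the $e_j$ equal $1$, equally many equal $-1$, and any remaining one is $0$. Then $b_1=0$ and $b_2\ge\frac1{24}$, so $\gamma\lesssim\mathcal E$.

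In either case, $\eta\rho\le|\delta|+\gamma(N-1)\lesssim N\mathcal E$. Since $\eta\rho\ge h/(2M)\gtrsim1/(MT)$, we obtain $\mathcal E\gtrsim1/(MNT)$.

### E.4 The third term

Let $T\le C/2$, so that $M\ge4$. In (20), $v^n$ is odd in the sign vector $s$, and $\hat x+\Omega$ is even. They are therefore orthogonal, and $\|\hat x+\Omega\|_2\lesssim\mathcal E$. It remains to bound the variance of $\Omega$ from below for each fixed timetable.

Let $E_t$ be the matrix with zero diagonal and off-diagonal entries $\mathbf 1\{i\sim j\}-\chi$, for the partition of meta epoch $t$. Its rows sum to zero, and

$$\sum_{m'\prec_tm}s_ms_{m'}=\text{const}-\tfrac12s^\top E_ts.$$

Put $E=\sum_tc_tE_t$, so that $\mathbb E[s^\top Es]=0$. Split the products $E_{ij}E_{kl}$ according to whether the two index pairs share two, one or no indices. By the zero row sums, the three totals are $2\|E\|_F^2$, $-4\|E\|_F^2$ and $2\|E\|_F^2$. The corresponding expectations of $s_is_js_ks_l$ are $1$, $-1/(M-1)$ and $3/((M-1)(M-3))$. Thus

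$$\operatorname{Var}(s^\top Es)\ge2\|E\|_F^2.$$

On the zero-sum subspace,

$$E_t=C\Big(\Pi_t-\frac{R-1}{M-1}I\Big),$$

where $\Pi_t$ is the orthogonal projection, of rank $R-1$, onto vectors that are constant on cohorts. Since $\operatorname{tr}(\Pi_t\Pi_{t'})\ge0$,

$$\|E\|_F^2\ge C^2(R-1)\Big(\sum_tc_t^2-\frac{R-1}{M-1}\Big(\sum_tc_t\Big)^2\Big)\ge C^2(R-1)\Big(1-\frac TC\Big)\sum_tc_t^2.$$

The last step uses Cauchy–Schwarz and $(R-1)/(M-1)\le1/C$. By (18), $\sum_tc_t^2\gtrsim1/\hat h$. With $\varrho\ge\frac32$, we conclude that

$$\mathcal E^2\gtrsim\frac{\hat h^4}{M^4}\cdot\frac{C^2R}{\hat h}=\frac{C\hat h^3}{M^3}\gtrsim\frac C{M^3T^3}.$$

Each of the four terms in Theorem 6.4 is thus at most a constant times $\mathcal E^2$, and so is their sum. ∎
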